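\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{mainresult}{Main Result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\ALG}{\mathsf{ALG}}

\title{Subadditive Auctions with Polynomial Communication\\ Need Polynomially Many Rounds for a Constant Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
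\maketitle

\begin{abstract}
We ask how many rounds of interaction are needed to allocate $m$ items among \emph{subadditive} bidders, when all bidders broadcast simultaneously in each round and the total communication is polynomial. Dobzinski, Nisan, and Oren obtained a polylogarithmic approximation to the social welfare in $O(\log m)$ rounds. Assadi proved that $\Omega(\log m/\log\log m)$ rounds are necessary for a polylogarithmic approximation, and hence for a constant one. Feige's $2$-approximation, however, uses polynomially many rounds.

We show that polynomially many rounds are necessary for every constant ratio. For each fixed integer $a\ge1$ and $\eps\in(0,1)$, a randomized protocol with polynomial communication needs more than $m^{(1-\eps)/(a(a+1))}$ rounds to achieve ratio $a+1-\eps$. We also determine the tradeoff up to constant factors. With at most $m$ bidders and $C\log m/\log\log m\le r\le m$ rounds, where $C$ is an absolute constant, the best ratio is $\Theta(\sqrt{\log m/\log r})$. The matching protocol uses public coins and unbounded local computation, and assumes that values are integers with polynomially many bits.
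\end{abstract}

\section{Introduction}

A combinatorial auction has a set $M$ of $m$ items and $n$ bidders, where bidder $i$ has a valuation $v_i:2^M\to\mathbb{R}_+$. We want disjoint bundles $A_1,\dots,A_n$ whose \emph{social welfare} $\sum_i v_i(A_i)$ is as large as possible. This paper concerns subadditive valuations, and the amount of interaction it takes to come close to the optimum.

We use the model of Dobzinski, Nisan, and Oren~\cite{DNO14}. Valuations are private. In every round all bidders write on a shared blackboard at the same time, and at the end a referee reads the blackboard and gives the answer. A valuation may take exponentially many bits to describe, but only $\mathrm{poly}(m,n)$ bits may be written.

Without a limit on the number of rounds, the best approximation ratio is $2$~\cite{Feige09,DNS05}. The protocol that attains it solves a linear program through a polynomially long sequence of adaptive demand queries. With $r$ rounds, Dobzinski et al.\ achieve ratio $\widetilde O(r\cdot m^{1/(r+1)})$, which is polylogarithmic at $r=\log m$. Assadi~\cite{Assadi17} proved that for $r=o(\log m/\log\log m)$, the ratio $\frac1r\cdot m^{(1-\eps)/(2r+1)}$ requires $\exp(m^{\Omega(\eps/r)})$ bits. It follows that $\Omega(\log m/\log\log m)$ rounds are necessary for a constant or polylogarithmic ratio.

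For constant ratios, these results leave an exponential gap in the number of rounds. Assadi's bound gives no information once $r$ exceeds $\log m/\log\log m$, and the guarantee of~\cite{DNO14} never drops below a polylogarithm. It was therefore conceivable that $O(\log m)$ rounds give a $2$-approximation.

\subsection{Our Results and Techniques}

We rule this out, and we find the tradeoff in the range of $r$ beyond that of~\cite{Assadi17}.

\begin{mdframed}
\begin{mainresult}
Consider randomized protocols with polynomial communication that allocate $m$ items among at most $m$ subadditive bidders, whose values are integers with polynomially many bits. Let $m$ be sufficiently large.
\begin{enumerate}
\item For every fixed integer $a\ge1$ and fixed $\eps\in(0,1)$, ratio $a+1-\eps$ requires more than $m^{(1-\eps)/(a(a+1))}$ rounds.
\item For $1024\log m/\log\log m\le r\le m$, the best ratio achievable in $r$ rounds is
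\[\Theta\Big(\sqrt{\log m/\log r}\Big).\]
\end{enumerate}
\end{mainresult}
\end{mdframed}

For constant ratios, this raises the lower bound of~\cite{Assadi17} from $\Omega(\log m/\log\log m)$ rounds to $m^{\Omega(1)}$ rounds. For example, every constant ratio below $3$, including Feige's ratio $2$, needs $m^{1/6-o(1)}$ rounds. For large constants $\alpha$, the number of rounds needed for ratio $\alpha$ is $m^{\Theta(1/\alpha^2)}$. With $\log^c m$ rounds, for any fixed $c\ge1$, the best ratio is $\Theta(\sqrt{\log m/\log\log m})$.

As in~\cite{Assadi17}, the lower bound (Theorem~\ref{thm:lower}) already holds for estimating the optimal welfare. Unlike the bound there, it does not hold for the subclass of XOS valuations, and Remark~\ref{rem:xos} shows that it cannot. For small $r$, the bound of~\cite{Assadi17} remains the stronger one. Our protocol (Theorem~\ref{thm:upper}) is efficient in communication only.

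\paragraph{The lower bound.} We keep the round-elimination method of Alon, Nisan, Raz, and Weinstein~\cite{ANRW15}, in the form developed in~\cite{Assadi17}. Each bidder holds many sub-instances, and it takes a round to discover which one is relevant. In~\cite{Assadi17}, every level of this recursion multiplies the number of items, so the recursion has at most logarithmic depth.

In our construction, each item takes part in only $a$ of the $r$ levels. The number of items is then polynomial in $r$ for fixed $a$. The cost is that a wrong guess at one level puts only a small fraction of a bundle in conflict with other bidders. We use valuations defined by covering numbers, for which losing that small fraction destroys most of the value. The correct bundle keeps a high value because every $a$ levels have items in common.

\paragraph{The protocol.} By the minimax theorem we may assume a known prior. In each round, a bidder \emph{flags} the items that she considers much more likely to be in her optimal bundle than the blackboard suggests. The unflagged parts of her candidate bundles form a fractional allocation, up to scaling. Either this allocation is good, or subadditivity lets us discard the unflagged items at a small loss.

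An item of an optimal bundle is flagged in few rounds. So keeping only the items flagged in each of $j$ random rounds lowers the demand on every item to $r^{-\Omega(j)}$. With this slack we can raise the threshold for flagging so far that nothing survives a further $O(\log m/(j\log r))$ rounds. The total loss is $O(j+\log m/(j\log r))$, and balancing the two terms gives the square root.

\subsection{Other Related Work}

Valuations based on set cover are a standard way to separate subadditive from XOS functions~\cite{Feige09,BR11}. Ezra et al.~\cite{EFNTW19} used such valuations to prove that ratio $2$ is optimal for polynomial communication even with two bidders. Bids sampled from a prior were used for independent subadditive bidders by Feldman et al.~\cite{FFGL13}, and the minimax route from correlated priors to worst-case protocols is pointed out in~\cite{DNO14}. Passing to ever sparser fractional allocations also appears in the pricing arguments of D\"utting, Kesselheim, and Lucier~\cite{DKL20}. The truthful mechanism of Assadi, Kesselheim, and Singla~\cite{AKS21} has ratio $\mathrm{poly}(\log\log m)$, but it approaches the bidders one at a time.

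For unit-demand bidders with short messages, Braverman and Oshman~\cite{BO17} improved the bound of~\cite{ANRW15} to $\Omega(\log n/\log\log n)$ rounds. Mehra, Mukhopadhyay, and Shah~\cite{MMS26} showed that $\Theta(\log n/\log\log n)$ rounds of $O(n)$ demand queries are necessary and sufficient for a constant approximation in that setting. One-round lower bounds for matroid rank and gross substitutes bidders appear in~\cite{DRV22,Qiu26}.

\section{Preliminaries}

\paragraph{Notation.} We write $[k]=\{1,\dots,k\}$. Logarithms are in base $2$, and $\F_q$ is the field with $q$ elements.

\paragraph{Separating polynomials.} Two distinct polynomials of degree less than $L$ agree on fewer than $L$ points. This gives the following property of Reed--Solomon codes.

\begin{fact}\label{fact:rs}
Let $q>aL$ be prime. Given at most $a$ pairs of distinct polynomials over $\F_q$ of degree less than $L$, there is a point $c\in\F_q$ at which the two members of every pair differ.
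\end{fact}

\subsection{Combinatorial Auctions}

All valuations are monotone and vanish on $\emptyset$. A valuation is \emph{subadditive} if $v(S\cup S')\le v(S)+v(S')$ for all $S,S'$. It is \emph{XOS} if it is a maximum of nonnegative additive functions. We write $\sw$ for the optimal welfare of an instance.

\begin{proposition}\label{prop:cover}
Let $\mathcal K$ be a family of subsets of $M$, and let $a\ge1$. Define $v(S)$ as the least $h\in\{0,\dots,a\}$ such that $S\cap K_1\cap\dots\cap K_h=\emptyset$ for some $K_1,\dots,K_h\in\mathcal K$, and as $a+1$ if there is no such $h$. Then $v$ is a subadditive valuation.
\end{proposition}
\begin{proof}
Taking $h=0$ shows that $v(\emptyset)=0$. A list that works for $S$ works for its subsets, so $v$ is monotone. If $v(S)+v(S')\le a$, then the concatenation of the two lists works for $S\cup S'$. Otherwise $v(S\cup S')\le a+1\le v(S)+v(S')$.
\end{proof}

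A \emph{fractional allocation} is a collection of weights $w_{i,S}\ge0$ such that $\sum_S w_{i,S}\le1$ for each bidder $i$ and $\sum_i\sum_{S\ni e}w_{i,S}\le1$ for each item $e$.

\begin{proposition}[Feige~\cite{Feige09}]\label{prop:feige}
For subadditive valuations $v_1,\dots,v_n$ and any fractional allocation $w$, some allocation has welfare at least $\frac12\sum_{i,S}w_{i,S}v_i(S)$.
\end{proposition}

\subsection{Communication Model}

A bidder's message may depend on her input, on the messages of earlier rounds, and on public and private coins. The referee sees only the messages and the public coins. The length of each message is fixed in advance, and the \emph{cost} of a protocol is the total length. Padding variable-length messages multiplies the cost by $O(nr)$, which affects none of our statements.

A protocol \emph{estimates} the welfare within $\alpha$ if, on every input, it outputs a number in $[\sw/\alpha,\sw]$ with probability at least $2/3$. It \emph{allocates} with ratio $\alpha$ if, on every input, it outputs an allocation of expected welfare at least $\sw/\alpha$.

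\begin{proposition}\label{prop:reduction}
Let $\alpha'>\alpha\ge1$ and $\delta=1/\alpha-1/\alpha'$. An $r$-round protocol that allocates with ratio $\alpha$ yields an $(r+1)$-round protocol that estimates within $\alpha'$. The new protocol runs $\lceil2/\delta\rceil$ copies of the old one in parallel, and then each bidder reports her value in each copy.
\end{proposition}
\begin{proof}
The welfare of a copy lies in $[0,\sw]$ and has mean at least $\sw/\alpha$. So it is at least $\sw/\alpha'$ with probability at least $\delta$. The referee outputs the largest welfare, and fails with probability at most $e^{-2}$.
\end{proof}

\subsection{Tools from Information Theory}

We write $\HH$ for entropy and $\II$ for mutual information. The first two statements below follow from the chain rule, and the third is Pinsker's inequality; see~\cite{CT06}.

\begin{fact}\label{fact:info}
For random variables with finite support:
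\begin{enumerate}
\item If $X_1,\dots,X_p$ are independent, then $\sum_j\II(X_j;Y)\le\HH(Y)$.
\item If $Y_1,\dots,Y_n$ are independent given $(X,W)$, then $\II(X;Y_1,\dots,Y_n\mid W)\le\sum_i\II(X;Y_i\mid W)$.
\item The total variation distance between the law of $(X,Y)$ and the product of its marginals is at most $\sqrt{\II(X;Y)/2}$.
\end{enumerate}
\end{fact}

\section{Warm Up: Eliminating One Round}\label{sec:warm}

We first isolate the operation that costs the bidders one round. The argument in this section is that of~\cite{Assadi17}, which builds on~\cite{ANRW15}. We give it in the abstract form that we need, in which the set of bidders does not change.

Let $\D$ be a distribution over a bit $\theta$ and one input for each bidder $g$. The referee's task is to guess $\theta$.

\begin{definition}\label{def:hide}
A \emph{$p$-fold hiding} of $\D$ is a distribution of the following form.
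\begin{enumerate}
\item Draw $I^\star=(\theta,(I^\star_g)_g)$ from $\D$.
\item Independently draw a variable $W$ that determines an index $j^\star\in[p]$ and a label $\phi_g$ for each bidder. For each single $g$, the index $j^\star$ must be uniform and independent of $\phi_g$.
\item Set $I_{g,j^\star}=I^\star_g$. For all $g$ and all $j\ne j^\star$, draw $I_{g,j}$ independently from the marginal of bidder $g$ in $\D$.
\end{enumerate}
The input of bidder $g$ is $(\phi_g,I_{g,1},\dots,I_{g,p})$, and the bit to be guessed is $\theta$.
\end{definition}

\begin{lemma}\label{lem:elim}
Suppose that an $r$-round protocol of cost $C$ guesses $\theta$ with probability $\gamma$ on a $p$-fold hiding of $\D$. Then some $(r-1)$-round protocol of cost at most $C$ guesses $\theta$ on $\D$ with probability at least $\gamma-\sqrt{C/(2p)}$.
\end{lemma}

By fixing its coins, we may assume that the given protocol is deterministic. Let $\Pi_g$ be the first message of bidder $g$, let $C_g$ be its length, and let $\Pi=(\Pi_g)_g$.

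\begin{claim}\label{clm:info}
$\II(I^\star;W,\Pi)\le C/p$.
\end{claim}
\begin{proof}
The variable $W$ is independent of $I^\star$. Given $(I^\star,W)$, the messages are independent, and the law of $\Pi_g$ depends only on $(I_g^\star,W)$. By Fact~\ref{fact:info}(2),
\[
\II(I^\star;W,\Pi)=\II(I^\star;\Pi\mid W)\le\sum_g\II(I^\star;\Pi_g\mid W)=\sum_g\II(I^\star_g;\Pi_g\mid W).
\]
Fix $g$. For every value of $W$, the variables $I_{g,1},\dots,I_{g,p}$ are independent samples from the marginal of $g$. Let $\iota(j,\phi)$ be the mutual information between the $j$-th of $p$ such samples and the message that $g$ sends on these samples with label $\phi$. Then $\II(I^\star_g;\Pi_g\mid W)=\E[\iota(j^\star,\phi_g)]$. Fact~\ref{fact:info}(1) gives $\sum_j\iota(j,\phi)\le C_g$ for every $\phi$. Since $j^\star$ is uniform and independent of $\phi_g$, the expectation is at most $C_g/p$. Summing over $g$ proves the claim.
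\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
On inputs $(I_g^\star)_g$ from $\D$, the bidders use public coins to sample $(W,\Pi)$ from its law under the hiding distribution. Bidder $g$ sets $I_{g,j^\star}=I^\star_g$. She privately samples her other $p-1$ components from their product distribution, conditioned on her first message being $\Pi_g$. If this event has probability zero, she chooses them arbitrarily. The bidders then run the given protocol from its second round, with $\Pi$ as the first round.

Under the hiding distribution, the components with $j\ne j^\star$ are independent across bidders given $(I^\star,W)$. Fixing $\Pi$ imposes a separate condition on each bidder. Hence the private sampling above produces exactly the conditional law of these components given $(I^\star,W,\Pi)$.

The real and simulated executions therefore differ only in the law of $(I^\star,(W,\Pi))$, which the simulation replaces by the product of its marginals. By Claim~\ref{clm:info} and Fact~\ref{fact:info}(3), this changes the success probability by at most $\sqrt{C/(2p)}$.
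\end{proof}

\section{Main Result: A Lower Bound for Polynomially Many Rounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $\eps\in(0,1)$ and let $m$ be sufficiently large in terms of $\eps$. Let $a,r\ge1$ be integers with
\[\max\{a,r\}^{a(a+1)}\le m^{1-\eps}.\]
Then every $r$-round randomized protocol that estimates the welfare within $a+1-\eps$, for $m$ items and at most $m$ subadditive bidders, has cost $\exp(\Omega(m^{\eps/(8a)}))$. This holds even when all values lie in $\{0,1,\dots,a+1\}$.
\end{theorem}

The hypothesis implies $a\le\sqrt{\log m}$, so this cost is always superpolynomial in $m$.

\subsection{A Hard Input Distribution}

We begin with an informal description. Each bidder holds a labeled tree of depth $r$. A leaf describes a bundle and a set of items that would be contested by the other bidders if this leaf were the true one. There is one true leaf, and its position is the same in all trees. At each node on the way to it, the next step is determined by the labels of all bidders together, but it is uniformly random to any one of them.

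Each leaf also carries a bit. The bit $0$ declares that the bidder values the uncontested items at no more than $1$ in total. If the true leaf has bit $0$, then the welfare is low, because few items are contested. If it has bit $1$, we must show that the declarations at the other leaves do not lower the value of the true bundle.

\paragraph{Parameters.} Fix integers $1\le a\le r$ and $L\ge1$, and a prime $q$ with $aL<q\le2aL$. Let $\mathcal F$ be the set of polynomials over $\F_q$ of degree less than $L$, and let $p=|\mathcal F|=q^L$.

A \emph{row} is a pair $x=(T,c)$, where $T$ is an $a$-element subset of $[r]$ and $c\in\F_q$. The row is \emph{active} at the levels $t\in T$. Let
\[
R=\binom ra q,\qquad G=3a^2LqR,\qquad \Sigma=(\F_q\setminus\{0\})\sqcup[G],
\]
so that $R$ is the number of rows.

An \emph{item} is a pair $(x,z)$, where $x=(T,c)$ is a row and $z\in\Sigma^T$. The \emph{bidders} are the $n=G^a$ vectors $g\in[G]^a$. If $t$ is the $h$-th smallest element of $T$, we write $g(T,t)=g_h$. Since $aq\le G$, we have $|\Sigma|^h\le3G^h$ for all $h\le a$. The numbers of items and of bidders are therefore both at most
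\begin{equation}\label{eq:size}
3RG^a\le G^{a+1}\le\big(12a^4L^3r^a\big)^{a+1}.
\end{equation}

\paragraph{Trees and valuations.} A \emph{tree of level $r+1$} is a single leaf labeled with a bit. For $t\le r$, a \emph{tree of level $t$} has a root with $p$ subtrees of level $t+1$, indexed by $\mathcal F$. The label of its root consists of an injection $\phi_x:\F_q\to\Sigma$ for each row $x$ that is active at $t$.

Take a tree of level $1$. A leaf is a sequence $w=(f_1,\dots,f_r)\in\mathcal F^r$. Let $\phi^1,\dots,\phi^r$ be the labels on the path to $w$; the label $\phi^t$ depends only on $f_1,\dots,f_{t-1}$. Writing $x=(T,c)$, we define the \emph{bundle} and the \emph{contested set} of $w$ by
\begin{align*}
B(w)&=\big\{(x,z):\ z_t=\phi^t_x(f_t(c))\text{ for all }t\in T\big\},\\
K(w)&=\big\{(x,z):\ z_t\in\phi^t_x\big(\F_q\setminus\{f_t(c)\}\big)\text{ for some }t\in T\big\}.
\end{align*}
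The bundle $B(w)$ has exactly one item in each row. The \emph{valuation of the tree} is the one given by Proposition~\ref{prop:cover} for the family
\[\mathcal K=\{K(w): w\text{ is a leaf with bit }0\}.\]
It is subadditive for every tree.

\begin{mdframed}
\textbf{Distribution $\D_t$.} A bit $\theta$ and a tree of level $t$ for each bidder.

\smallskip\noindent
For $t=r+1$, choose $\theta$ uniformly and give every bidder a leaf with bit $\theta$. For $t\le r$:
\begin{enumerate}
\item Draw $(\theta,(I_g^\star)_g)$ from $\D_{t+1}$.
\item Independently choose a uniform $f_t^\star\in\mathcal F$, and a uniform permutation $\sigma_{x,t}$ of $\Sigma$ for each row $x$ that is active at $t$.
\item For each such row $x=(T,c)$, the root label of bidder $g$ contains the injection
\[
\phi_{g,x}(u)=\begin{cases}\sigma_{x,t}\big(g(T,t)\big)&\text{if }u=f_t^\star(c),\\ \sigma_{x,t}\big(u-f_t^\star(c)\big)&\text{otherwise.}\end{cases}
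\]
\item The subtree of bidder $g$ with index $f_t^\star$ is $I_g^\star$. All other subtrees, of all bidders, are independent uniformly random trees of level $t+1$.
\end{enumerate}
\end{mdframed}

The hard instance is drawn from $\D_1$, and each bidder has the valuation of her tree. We call $w^\star=(f_1^\star,\dots,f_r^\star)$ the \emph{true leaf}. It has bit $\theta$ in every tree. We write $B_g$ and $K_g$ for the bundles and contested sets in the tree of bidder $g$.

\begin{observation}\label{obs:hide}
Under $\D_t$, the tree of each bidder is uniformly random. For $t\le r$, the distribution $\D_t$ is a $p$-fold hiding of $\D_{t+1}$.
\end{observation}
\begin{proof}
We use downward induction on $t$; the case $t=r+1$ is immediate. Fix $g$ and $f_t^\star$. Each $\phi_{g,x}$ is a fixed injection followed by a uniform permutation, and different rows use independent permutations. So the root label of $g$ is uniform and independent of $f_t^\star$. Let $W=(f_t^\star,(\sigma_{x,t})_x)$. By induction, the subtrees of $g$ are independent and uniform given $W$. Both assertions follow.
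\end{proof}

\begin{lemma}\label{lem:gap}
For every instance in the support of $\D_1$:
\begin{enumerate}
\item if $\theta=0$, then $\sw\le(1+1/L)\,n$;
\item if $\theta=1$, then $\sw=(a+1)\,n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\theta=0$. The set $K_g(w^\star)$ is the same for all bidders, namely
\[
P=\big\{(x,z):\ z_t\in\sigma_{x,t}(\F_q\setminus\{0\})\text{ for some }t\in T\big\}.
\]
Its size satisfies
\[|P|\le Raq\,|\Sigma|^{a-1}\le3aqR\,G^{a-1}=\frac{n}{aL}.\]
The true leaf has bit $0$, so $v_g(S)\le1$ whenever $S\cap P=\emptyset$. In any allocation, at most $|P|$ bidders receive an item of $P$, and each of them has value at most $a+1$. Hence $\sw\le n+a|P|\le(1+1/L)n$.

Now suppose that $\theta=1$. In row $x=(T,c)$, the item of $B_g(w^\star)$ has coordinates $z_t=\sigma_{x,t}(g(T,t))$ for $t\in T$. These coordinates determine $g$, so the bundles $B_g(w^\star)$ are pairwise disjoint. No value exceeds $a+1$, so it remains to prove that $v_g(B_g(w^\star))=a+1$.

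Take any $h\le a$ leaves $w_1,\dots,w_h$ with bit $0$ in the tree of $g$. None of them is $w^\star$. Let $t_k$ be the first position at which $w_k$ differs from $w^\star$, and let $f'_k\ne f^\star_{t_k}$ be the entry of $w_k$ at that position. Choose an $a$-element set $T\subseteq[r]$ containing $t_1,\dots,t_h$. By Fact~\ref{fact:rs}, there is a $c\in\F_q$ with
\[f'_k(c)\ne f^\star_{t_k}(c)\qquad\text{for all }k\in[h].\]
Let $(x,z)$ be the item of $B_g(w^\star)$ in the row $x=(T,c)$.

For each $k$, the paths to $w_k$ and $w^\star$ pass through the same node at level $t_k$. If $\phi$ is the label of that node, then
\[z_{t_k}=\phi_x\big(f^\star_{t_k}(c)\big)\in\phi_x\big(\F_q\setminus\{f'_k(c)\}\big).\]
So $(x,z)\in K_g(w_k)$. We have shown that $B_g(w^\star)\cap K_g(w_1)\cap\dots\cap K_g(w_h)$ is never empty, which means that $v_g(B_g(w^\star))=a+1$.
\end{proof}

\subsection{The Lower Bound for Distribution $\D_1$}

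\begin{lemma}\label{lem:cost}
An $r$-round protocol that receives the trees of $\D_1$ and guesses $\theta$ with probability at least $2/3$ has cost $C\ge2^L/(18r^2)$.
\end{lemma}
\begin{proof}
By Observation~\ref{obs:hide}, we can apply Lemma~\ref{lem:elim} $r$ times. The result is a protocol with no rounds that guesses $\theta$ on $\D_{r+1}$ with probability at least $2/3-r\sqrt{C/(2p)}$. Its output is independent of $\theta$, so it succeeds with probability $1/2$. Hence $C\ge p/(18r^2)$, and $p\ge2^L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By adding empty rounds, we may assume that $r\ge a$. Let $L=\lfloor m^{\eps/(8a)}\rfloor$. Since $a\le\sqrt{\log m}$, we have $L\ge2^{\eps\sqrt{\log m}/8}-1$. For large $m$, this is greater than each of $12a^4$, $(a+1)/\eps$, and $2\log(18m^2)$.

By~\eqref{eq:size}, the numbers of items and of bidders are at most
\[L^{4(a+1)}\,r^{a(a+1)}\le m^{\eps}\cdot m^{1-\eps}=m.\]
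We add items of no value to reach exactly $m$ items.

By Lemma~\ref{lem:gap}, the welfare for $\theta=1$ exceeds the welfare for $\theta=0$ by a factor of at least $(a+1)/(1+1/L)>a+1-\eps$. An estimate within $a+1-\eps$ therefore determines $\theta$. Each bidder can compute her valuation from her tree, so Lemma~\ref{lem:cost} applies. The cost is at least $2^L/(18r^2)\ge2^{L/2}$.
\end{proof}

\section{A Matching Protocol}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $N\ge\max\{m,n\}$ be sufficiently large, and let $1024\log N/\log\log N\le r\le N$. For subadditive bidders whose values are $b$-bit integers, there is an $r$-round public-coin protocol that allocates with ratio $O(\sqrt{\log N/\log r})$. Each bidder sends $b$ bits in the first round and $O(N^2)$ bits in each later round.
\end{theorem}

There are finitely many valuation profiles, and finitely many deterministic protocols with these message lengths. Apply the minimax theorem to the game whose payoff is the welfare obtained minus $\sw/\alpha$. It shows that to achieve ratio $\alpha$, it suffices to give, for every distribution $\mu$ over profiles $v=(v_1,\dots,v_n)$, a deterministic protocol with expected welfare at least $Z/\alpha$, where $Z=\E_\mu[\sw]$.

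Fix $\mu$ from now on. All parties know it, and they may act arbitrarily on events of probability zero.

\paragraph{The first round.} Every bidder announces $v_i(M)$. Call this transcript $H_0$. We have $\max_iv_i(M)\le\sw\le n\max_iv_i(M)$. Hence, for every event $\mathcal E$,
\begin{equation}\label{eq:rare}
\text{if }\Pr[\mathcal E\mid H_0]\le N^{-2}\text{ always, then }\E[\sw\cdot\mathbf 1_{\mathcal E}]\le Z/N.
\end{equation}

\paragraph{The referee.} Let $\bar v_i$ be the conditional expectation of $v_i$ given the final transcript. It is a subadditive valuation. The referee outputs an optimal allocation for $\bar v_1,\dots,\bar v_n$. We write $\ALG$ for the expected true welfare of this allocation, which equals the expected optimal welfare for $\bar v_1,\dots,\bar v_n$.

\subsection{One Phase of the Protocol}

For each profile, fix an optimal allocation $O=(O_1,\dots,O_n)$. A \emph{target} is a tuple $A$ of random sets $A_i\subseteq O_i$, determined by $v$ and by a finite random variable $\tau$ that is independent of $v$. No party samples or observes $\tau$; it only serves to define conditional distributions. The \emph{value} of the target is $\val(A)=\E\sum_iv_i(A_i)$. The target has \emph{load} at most $\lambda$ if
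\[\sum_i\Pr_\tau[e\in A_i]\le\lambda\qquad\text{for every profile $v$ and every item $e$.}\]
In particular, $O$ is a target with value $Z$ and load at most $1$.

\begin{mdframed}
\textbf{A phase with target $A$, threshold $\Lambda\ge16$, and $s$ rounds.}

\smallskip\noindent
In round $t\in[s]$, let $H$ be the entire transcript so far. Bidder $i$ does the following.
\begin{enum!erate}
\item She computes $x_i(e)=\Pr[e\in A_i\mid H]$ and $y_i(e)=\Pr[e\in A_i\mid H,v_i]$ for all items $e$. She announces her \emph{flagged} items,
\[J_{i,t}=\{e:\ y_i(e)>\Lambda\,x_i(e)\}.\]
\item She considers the law of $A_i\setminus J_{i,t}$ given $(H,v_i)$. She chooses a distribution on at most $m+2$ bundles that has the same item marginals and the same expected value under $v_i$. She rounds its probabilities up to multiples of $1/(n(m+2))$, and announces the bundles with the resulting weights $w_{i,S}$.
\end{enumerate}
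\end{mdframed}

The distribution in the second step exists by Carath\'eodory's theorem in $\mathbb R^{m+1}$. The message has $O(N^2)$ bits. In the three lemmas below, we consider a phase whose target has load at most $\lambda$, and we set
\[\kappa=4\max\{1,\Lambda\lambda\},\qquad D=\Big\lceil\frac{16\log N}{\log\Lambda}\Big\rceil.\]

We first show that the referee can recover the value of the unflagged items.

\begin{lemma}\label{lem:unflagged}
For each round $t$ of the phase, $\E\sum_iv_i(A_i\setminus J_{i,t})\le\kappa\cdot\ALG$.
\end{lemma}
\begin{proof}
The transcript is a function of $v$, so $\sum_ix_i(e)\le\lambda$ for every item $e$. Before rounding, the marginal of bidder $i$ on $e$ is at most $\Lambda x_i(e)$. Rounding adds at most $1/n$ to her total weight. So each bidder has total weight at most $2$, and each item has total weight at most $\Lambda\lambda+1$. Dividing the weights by $\kappa/2$ therefore gives a fractional allocation.

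We apply Proposition~\ref{prop:feige} to $\bar v_1,\dots,\bar v_n$ and obtain
\[
\kappa\cdot\ALG\ \ge\ \E\sum_{i,S}w_{i,S}\,\bar v_i(S)\ =\ \E\sum_{i,S}w_{i,S}\,v_i(S)\ \ge\ \E\sum_iv_i(A_i\setminus J_{i,t}).
\]
The equality holds because the weights are part of the transcript.
\end{proof}

Say that $e$ is \emph{frequent} for bidder $i$ if $e\in J_{i,t}$ for at least $D$ rounds $t$ of the phase. Let $\mathcal E$ be the event that some $A_i$ contains an item that is frequent for $i$.

\begin{lemma}\label{lem:frequent}
$\Pr[\mathcal E\mid H_0]\le N^{-2}$.
\end{lemma}
\begin{proof}
Fix $i$ and $e$, and let $\rho=\sqrt\Lambda/2$. Since $\Lambda\ge16$, we have $\rho\ge\Lambda^{1/4}$.

Consider one round, and let $H$ and $H'$ be the transcripts before and after it. Let $F$ be the indicator that $i$ flags $e$ in this round. Let $x$, $u$, and $x'$ be the conditional probabilities of $e\in A_i$ given $H$, $(H,F)$, and $H'$, respectively. Since $H'$ determines $F$,
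\[\E[u\mid H]=x\qquad\text{and}\qquad\E[x'\mid H,F]=u.\]
Since $(H,v_i)$ also determines $F$, we have $u=\E[y_i(e)\mid H,F]$. Hence $u>\Lambda x$ whenever $F=1$.

If $x>0$, then
\[\rho^F\sqrt{u/x}\le\frac{1+u/x}{2}.\]
For $F=0$ this is the AM--GM inequality. For $F=1$ the left side is $\frac12\sqrt{\Lambda u/x}\le u/(2x)$. By Jensen's inequality, it follows that
\[
\E\big[\rho^F\sqrt{x'}\ \big|\ H\big]\le\E\big[\rho^F\sqrt u\ \big|\ H\big]\le\sqrt x.
\]
This also holds when $x=0$, because then $u=x'=0$ almost surely.

Let $k$ be the number of rounds of the phase in which $i$ flags $e$. Let $x_{\rm end}$ be the probability of $e\in A_i$ given the transcript at the end of the phase. Applying the last inequality in each round gives $\E[\rho^k\sqrt{x_{\rm end}}\mid H_0]\le1$. The transcript determines $k$, and $x_{\rm end}\le\sqrt{x_{\rm end}}$. Therefore
\[
\Pr[e\in A_i\text{ and }k\ge D\mid H_0]=\E[x_{\rm end}\mathbf 1_{k\ge D}\mid H_0]\le\rho^{-D}\le N^{-4}.
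\]
A union bound over the at most $N^2$ pairs $(i,e)$ completes the proof.
\end{proof}

A phase can now be used either to make the target sparser or to bound its value.

\begin{lemma}\label{lem:phase}
The phase has the following two properties.
\begin{enumerate}
\item For each integer $j\ge1$, there is a target $A'$, defined from $A$ and the flags of this phase, whose load is at most $\lambda\big(\frac{16\log N}{s\log\Lambda}\big)^j$ and which satisfies
\[\val(A)\le\val(A')+j\kappa\cdot\ALG+Z/N.\]
\item If $s\ge D$, then $\val(A)\le D\kappa\cdot\ALG+Z/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, extend $\tau$ by independent uniform indices $t_1,\dots,t_j\in[s]$. Let $A'_i$ consist of the items of $A_i\cap J_{i,t_1}\cap\dots\cap J_{i,t_j}$ that are not frequent for $i$. Once $v$ is fixed, all flags are fixed. So an item of $A_i$ is kept with conditional probability at most $((D-1)/s)^j$, which gives the bound on the load.

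Outside $\mathcal E$, we have $A_i=A'_i\cup\bigcup_{h\le j}(A_i\setminus J_{i,t_h})$ for every $i$. By subadditivity,
\[
\sum_iv_i(A_i)\le\sum_iv_i(A'_i)+\sum_{h\le j}\sum_iv_i(A_i\setminus J_{i,t_h})+\sw\cdot\mathbf 1_{\mathcal E}.
\]
Each $t_h$ is independent of $(v,A)$. We take expectations and apply Lemma~\ref{lem:unflagged}, Lemma~\ref{lem:frequent}, and~\eqref{eq:rare}.

For the second part, outside $\mathcal E$ we have $A_i=\bigcup_{t\le D}(A_i\setminus J_{i,t})$ for every $i$. The same argument then applies.
\end{proof}

\subsection{Combining the Phases}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\ell=\log N$ and $\beta=\sqrt{\ell/\log r}$, so that $\beta\ge1$. After the first round we run at most three phases, each with $s=\lfloor(r-1)/3\rfloor\ge r/4$ rounds. We first use Lemma~\ref{lem:phase}(1) to obtain a target $A$ with
\begin{equation}\label{eq:thin}
\text{load at most }r^{-\beta}\qquad\text{and}\qquad Z\le\val(A)+O(\beta)\cdot\ALG+2Z/N.
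\end{equation}

\emph{Case 1: $r\ge\ell^2$.} Run a phase with target $O$ and $\Lambda=16$, so that $\kappa=64$. For large $N$,
\[\frac{16\ell}{s\log\Lambda}\le\frac{16\ell}{r}\le r^{-1/5}.\]
Taking $j=\lceil5\beta\rceil$ gives~\eqref{eq:thin}.

\emph{Case 2: $r<\ell^2$.} Here $\beta\ge\sqrt{\ell/(2\log\ell)}$. Run a phase with target $O$ and $\Lambda=\ell^{1/8}$. Then
\[\frac{16\ell}{s\log\Lambda}\le\frac{512\,\ell}{r\log\ell}\le\frac12.\]
Taking $j=\lceil\ell^{1/4}\rceil$ gives a target of load at most $2^{-\ell^{1/4}}$. The coefficient of $\ALG$ in this step is $j\kappa=O(\ell^{3/8})=O(\beta)$.

Run a second phase with this new target and $\Lambda=2^{\ell^{1/4}}$, so that $\kappa=4$. Since $r\ge\ell/\log\ell$, for large $N$ we have
\[\frac{16\ell}{s\log\Lambda}\le\frac{64\,\ell^{3/4}}{r}\le r^{-1/5}.\]
Taking $j=\lceil5\beta\rceil$ again gives~\eqref{eq:thin}.

\emph{The last phase.} In both cases we finish with a phase that has target $A$ and $\Lambda=r^\beta$. Now $\kappa=4$ and $D=\lceil16\beta\rceil$. We have $D\le s$ because $\beta\le\sqrt\ell$. Lemma~\ref{lem:phase}(2) and~\eqref{eq:thin} give
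\[Z\le O(\beta)\cdot\ALG+3Z/N.\]
The hidden constant does not depend on $\mu$, so the minimax theorem completes the proof.
\end{proof}

\begin{proof}[Proof of the Main Result]
For the first part, suppose that a protocol of polynomial cost allocates with ratio $a+1-\eps$ in $r\le m^{(1-\eps)/(a(a+1))}$ rounds. By Proposition~\ref{prop:reduction}, a protocol of polynomial cost estimates within $a+1-\eps/2$ in $r+1$ rounds. For large $m$, this contradicts Theorem~\ref{thm:lower} with $\eps/2$ in place of $\eps$.

In the second part, the upper bound is Theorem~\ref{thm:upper} with $N=m$. For the lower bound, let
\[a=\Big\lfloor\tfrac12\sqrt{\log m/\log(r+1)}\Big\rfloor.\]
If $a\le1$, the claim is trivial, since every ratio is at least $1$. Otherwise $a\le r+1$ and $(r+1)^{a(a+1)}\le\sqrt m$. Theorem~\ref{thm:lower} with $\eps=1/2$ rules out estimating within $a+1/2$ in $r+1$ rounds at polynomial cost. By Proposition~\ref{prop:reduction}, it also rules out allocating with ratio $a$ in $r$ rounds.
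\end{proof}

\begin{remark}\label{rem:xos}
\normalfont Theorem~\ref{thm:lower} cannot be extended to XOS bidders. For such bidders, run a single phase with target $O$, threshold $16$, and $s=2D=O(\log N)$ rounds. Outside $\mathcal E$, every item of $O_i$ is unflagged in at least half of the rounds. Using an additive function that attains $v_i(O_i)$, we see that the average of $v_i(O_i\setminus J_{i,t})$ over $t$ is at least $v_i(O_i)/2$. Lemmas~\ref{lem:unflagged} and~\ref{lem:frequent} then give $64\cdot\ALG\ge(1-1/N)Z/2$. So $O(\log N)$ rounds suffice for a constant ratio.
\end{remark}

\section{Conclusion}

With polynomial communication and at most $m$ subadditive bidders, $O(\log m/\log\log m)$ rounds give ratio $O(\sqrt{\log m/\log\log m})$. Further rounds help very slowly. No polylogarithmic number of rounds improves this ratio by more than a constant factor, and a constant ratio takes $m^{\Omega(1)}$ rounds. This separates subadditive bidders from XOS bidders exponentially in the interaction needed for a constant approximation.

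Three questions remain open. We do not know the exact exponent of $m$ in the number of rounds needed for a given constant ratio; for ratio $2$, our bound is $1/6$. Our protocol comes from the minimax theorem, and it would be useful to match its guarantee in polynomial time with demand queries. Finally, the guarantee depends on $\log n$, and we do not know whether this dependence is necessary when $n$ is superpolynomial in $m$.

\begin{thebibliography}{99}

\bibitem{ANRW15} N.~Alon, N.~Nisan, R.~Raz, and O.~Weinstein. Welfare maximization with limited interaction. In \emph{FOCS}, 2015.

\bibitem{Assadi17} S.~Assadi. Combinatorial auctions do need modest interaction. In \emph{EC}, 2017. arXiv:1705.01644.

\bibitem{AKS21} S.~Assadi, T.~Kesselheim, and S.~Singla. Improved truthful mechanisms for subadditive combinatorial auctions: Breaking the logarithmic barrier. In \emph{SODA}, 2021.

\bibitem{BR11} K.~Bhawalkar and T.~Roughgarden. Welfare guarantees for combinatorial auctions with item bidding. In \emph{SODA}, 2011.

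\bibitem{BO17} M.~Braverman and R.~Oshman. A rounds vs.\ communication tradeoff for multi-party set disjointness. In \emph{FOCS}, 2017.

\bibitem{CT06} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{DNO14} S.~Dobzinski, N.~Nisan, and S.~Oren. Economic efficiency requires interaction. In \emph{STOC}, 2014. arXiv:1311.4721.

\bibitem{DNS05} S.~Dobzinski, N.~Nisan, and M.~Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. In \emph{STOC}, 2005.

\bibitem{DRV22} S.~Dobzinski, S.~Ron, and J.~Vondr\'ak. On the hardness of dominant strategy mechanism design. In \emph{STOC}, 2022.

\bibitem{DKL20} P.~D\"utting, T.~Kesselheim, and B.~Lucier. An $O(\log\log m)$ prophet inequality for subadditive combinatorial auctions. In \emph{FOCS}, 2020.

\bibitem{EFNTW19} T.~Ezra, M.~Feldman, E.~Neyman, I.~Talgam-Cohen, and S.~M. Weinberg. Settling the communication complexity of combinatorial auctions with two subadditive buyers. In \emph{FOCS}, 2019.

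\bibitem{Feige09} U.~Feige. On maximizing welfare when utility functions are subadditive. \emph{SIAM J. Comput.}, 39(1):122--142, 2009.

\bibitem{FFGL13} M.~Feldman, H.~Fu, N.~Gravin, and B.~Lucier. Simultaneous auctions are (almost) efficient. In \emph{STOC}, 2013.

\bibitem{MMS26} S.~Mehra, S.~Mukhopadhyay, and V.~Shah. Bipartite matching with few rounds of demand queries. arXiv:2610.18777, 2026.

\bibitem{Qiu26} F.~V. Qiu. The hardness of dominant strategy mechanism design, revisited. arXiv:2610.06773, 2026.

\end{thebibliography}

\end{document}
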